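\documentclass[12pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MCD}{\mathcal{D}}
\newcommand{\MCE}{\mathcal{E}}
\newcommand{\MCF}{\mathcal{F}}
\newcommand{\MCL}{\mathcal{L}}
\newcommand{\MCO}{\mathcal{O}}
\newcommand{\MCZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\half}{\tfrac12}
\newcommand{\pz}{\pi^{(0)}}
\newcommand{\vz}{v^{(0)}}
\newcommand{\Vf}{V^{\eps,\delta}}
\newcommand{\Vz}{V_0^{\eps,\delta}}
\newcommand{\average}[1]{\left\langle#1\right\rangle}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{assump}[theo]{Assumption}

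\begin{document}

\title{An Exponential Moment Criterion for Multiscale Portfolio
Asymptotics, and Their Breakdown in the Heston Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fouque, Hu and Sircar proved that, in a market with a fast factor, a slow
factor and a bounded Sharpe ratio, the zeroth-order Merton strategy is optimal
up to $\MCO(\eps+\delta)$ for general utilities. We determine how far
boundedness can be relaxed when the slow factor is an ergodic scalar diffusion
and the squared Sharpe ratio is comparable to its fast average. Under
regularity assumptions, the conclusion holds for all horizons and all smooth
utilities with at most a power singularity at zero if and only if the time
integral of that average has every exponential moment bounded as
$\delta\to0$. When this condition fails, the strategy already breaks down for
a sum of two negative powers, although the value function keeps its expansion.
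In the Heston model with constant excess return, nonpositive correlation and
the strict Feller condition, we find the exact threshold on the two risk
aversions. Below it the strategy loses $\MCO(\delta)$. Above it, its expected
utility is $-\infty$ for every $\delta$ smaller than an explicit critical value.
\end{abstract}

\section{Introduction}

Merton \cite{Me69,Me71} solved the continuous-time investment problem for an
asset with constant expected return and volatility. When these coefficients
are random and the utility is not a power, explicit solutions are rare, and a
natural substitute is to recalibrate Merton's solution continuously. Fouque,
Sircar and Zariphopoulou \cite{FSZ} developed this idea for the model
\[
\frac{\ud S_t}{S_t}=\mu(Y_t,Z_t)\ud t+\sigma(Y_t,Z_t)\ud W_t,
\]
where $Y$ varies on a short timescale $\eps$ and $Z$ on a long timescale
$1/\delta$. They derived a formal first-order expansion of the value function.
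They also proposed the zeroth-order strategy $\pz$, which takes its risk
tolerance from the Merton problem with $Y$ averaged and $Z$ frozen.

Fouque and Hu \cite{FH17,FH20} justified the expansion of the expected utility
of $\pz$ for polynomially growing coefficients. Their standing assumptions
include finiteness of $U(0+)$ and uniform $L^2$ bounds on the resulting wealth.
Fouque, Hu and Sircar \cite{FHS} then proved that the error in the expansion of
the value function itself, and the loss of $\pz$, are both $\MCO(\eps+\delta)$.
Their theorem allows $U(0+)=-\infty$, but requires the Sharpe ratio
$\lambda=\mu/\sigma$ to be bounded. This excludes the usual Heston, exponential
Ornstein--Uhlenbeck (OU) and Kim--Omberg specifications.

One obstacle to removing that hypothesis is well known. If $U$ is unbounded
above, the value may be $+\infty$ \cite{KO,KK}, a phenomenon akin to moment
explosion \cite{AP}. The role of uniform integrability in the stability of the
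value is also understood \cite{LZ}. These obstacles disappear when $U$ is
bounded above, and one might expect boundedness of $\lambda$ then to be a mere
convenience. We show that this is correct for the value function and wrong for
the strategy.

We work with an ergodic slow factor, with $\lambda^2$ comparable to its fast
average, and with the regularity conditions of Section~\ref{sec:assump}.
Theorem~\ref{thm:main} gives a necessary and sufficient condition on the market
for the two estimates of \cite{FHS} to hold for all horizons and all utilities
in our class. For a Cox--Ingersoll--Ross (CIR) slow factor under the strict
Feller condition, with $\lambda^2$ proportional to $z^\alpha$, the condition is
$-1/2<\alpha\le1$. Theorem~\ref{thm:bounded} describes what remains true
without it when $U$ is bounded above. In particular, $\pz$ stays asymptotically
optimal if relative risk aversion varies by a factor of at most $2$.
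Theorem~\ref{thm:heston} gives the exact breakdown threshold for a sum of two
powers in the Heston model with constant excess return and nonpositive
correlation. It shows that the factor $2$ cannot be increased.

Optimal investment in the Heston model is treated in \cite{BM}, and \cite{Pi}
points out that the behavior of the variance near zero can produce substantial
corrections to the myopic rule. The breakdown found here cannot occur for a
single negative power, and we are not aware of an earlier result of this kind.
Several of our tools are classical: the heat transform of \cite{KZ}, the
turnpike effect \cite{CH}, and the use of duality to bound the loss of a given
strategy \cite{HKW}. The correctors in Section~\ref{sec:accuracy} are those of
\cite{FSZ,FH20,FHS}.

Section~\ref{sec:model} states the results, explains the mechanism, and
collects the assumptions and preliminary estimates. Section~\ref{sec:proof}
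contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Merton Problem with an Unbounded Sharpe Ratio}\label{sec:model}

The factors satisfy
\[
\ud Y_t=\frac1\eps b(Y_t)\ud t+\frac1{\sqrt\eps}a(Y_t)\ud W^Y_t,\qquad
\ud Z_t=\delta c(Z_t)\ud t+\sqrt\delta\,g(Z_t)\ud W^Z_t,
\]
with $Y$ in $\RR$ and $Z$ in an open interval $\mathcal I$. The pairs
$(W,W^Y)$, $(W,W^Z)$ and $(W^Y,W^Z)$ have correlations $\rho_1,\rho_2,\rho_{12}$,
which form a positive definite matrix. The squared multiple correlation of $W$
with the factor noises is
\[
\varrho^2=\frac{\rho_1^2+\rho_2^2-2\rho_1\rho_2\rho_{12}}{1-\rho_{12}^2}<1 .
\]
The interest rate is zero, so investing the amount $\pi_t$ gives
$\ud X^\pi_t=\pi_t(\mu\ud t+\sigma\ud W_t)$. A strategy is admissible if it is
progressively measurable for the augmented Brownian filtration,
$\int_0^T\pi_t^2\sigma^2\ud t<\infty$, and $X^\pi>0$. We fix the initial state
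$(x,y,z)$ at time $0$ and set
\[
\Vf=\sup_\pi\EE[U(X^\pi_T)],\qquad \Vz=\EE[U(X_T^{\pz})],
\]
with the convention that $\EE[U]=-\infty$ when $\EE[U^-]=\infty$. Note that
$\Vf\ge U(x)$. The strategy $\pz$ and the approximation
$\widehat v=\vz+\sqrt\eps\,v^{(1,0)}+\sqrt\delta\,v^{(0,1)}$ are recalled in
Section~\ref{sec:expansion}. The estimates under study are
\begin{align}
|\Vf-\widehat v(0,x,z)|&\le C(\eps+\delta),\label{eq:E1}\\
\Vf-\Vz&\le C(\eps+\delta),\label{eq:E2}
\end{align}
for all sufficiently small $\eps,\delta$, with $C$ independent of them.

Let $\average{\cdot}$ denote the average in $y$ under the invariant law of $Y$.
Put $\Lambda(z)=\average{\lambda^2(\cdot,z)}$ and
\[
\phi(\kappa,\delta)=\EE\exp\Big(\kappa\int_0^1\Lambda(Z_t)\ud t\Big).
\]
We use the following Novikov-type condition, and a strong form of its failure:
\begin{align}
&\text{for every }\kappa>0,\quad
\limsup_{\delta\to0}\phi(\kappa,\delta)<\infty;\tag{N}\label{N}\\
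&\text{for every }\kappa>0,\quad
\phi(\kappa,\delta)=\infty\text{ for all sufficiently small }\delta.
\tag{F}\label{F}
\end{align}
Our counterexamples use the two-power utilities
\begin{equation}\label{eq:twopower}
U(x)=\frac{x^{1-\gamma_0}}{1-\gamma_0}+\frac{x^{1-\gamma_1}}{1-\gamma_1},
\qquad \gamma_0>\gamma_1>1 .
\end{equation}
Their relative risk aversion decreases from $\gamma_0$ at small wealth to
$\gamma_1$ at large wealth. They satisfy Assumption~\ref{assump:U} below, as
well as the assumptions on the utility in \cite{FHS}.

\begin{theo}\label{thm:main}
Let the market satisfy Assumption~\ref{assump:M}.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{N} holds, then \eqref{eq:E1} and \eqref{eq:E2} hold for every
$T>0$ and every utility satisfying Assumption~\ref{assump:U}.
\item Suppose that \eqref{N} fails, and let $U$ be given by
\eqref{eq:twopower} with
\begin{equation}\label{eq:gap}
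(1-\varrho^2)(\gamma_0-1)>2\gamma_1-1 .
\end{equation}
For every sufficiently large $T$, there are $C>0$ and $\delta_n\downarrow0$
such that $V_0^{\eps,\delta_n}\le-e^{1/(C\delta_n)}$ for all $n$ and all $\eps>0$.
\item If \eqref{F} holds and $U$ is as in (ii), then for every $T>0$ we have
$\Vz=-\infty$ for all sufficiently small $\delta$ and all $\eps>0$.
\end{enumerate}
In particular, \eqref{N} is necessary and sufficient for \eqref{eq:E2} to hold
for all horizons and all utilities satisfying Assumption~\ref{assump:U}.
\end{theo}

In cases (ii) and (iii), the optimization problem itself remains well behaved.

\begin{theo}\label{thm:bounded}
Let Assumptions~\ref{assump:U} and~\ref{assump:M} hold, and let $U$ be bounded
above. Condition \eqref{N} is not assumed. For every $T>0$:
\begin{enumerate}[label=(\roman*)]
\item Estimate \eqref{eq:E1} holds. Following $\pz$ until $Z$ first leaves a
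fixed open interval around $z$ with compact closure in $\mathcal I$, and holding
cash afterwards, loses $\MCO(\eps+\delta)$.
\item If $\gamma(x)=-xU''(x)/U'(x)$ satisfies $\sup\gamma\le2\inf\gamma$, then
\eqref{eq:E2} holds.
\end{enumerate}
\end{theo}

The criterion is explicit for the usual slow factors. Let
$c(z)=k(\bar z-z)$ with $k>0$, and let $\nu>0$.

\begin{prop}\label{prop:examples}
\begin{enumerate}[label=(\roman*)]
\item For the OU factor, $g=\nu$, condition \eqref{N} holds if
$\Lambda(z)\le C(1+z^2)$. Condition \eqref{F} holds if $\Lambda(z)/z^2\to\infty$
as $z\to+\infty$ or as $z\to-\infty$.
\item For the CIR factor, $g=\nu\sqrt z$ with $2k\bar z>\nu^2$, let $\Lambda$ be
a positive multiple of $z^\alpha$. Then \eqref{N} holds if and only if
$-1/2<\alpha\le1$. Condition \eqref{F} holds if $\alpha\le-1$ or $\alpha>1$.
\end{enumerate}
\end{prop}

Thus both estimates extend to a Sharpe ratio that is linear in a slow OU
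factor, and to a slow Heston variance with excess return proportional to that
variance. With a constant nonzero excess return, \eqref{eq:E2} fails in general
for both slow Heston and slow exponential OU volatility. In the one-factor
Heston model, where $\eps$ plays no role, we can replace the sufficient
condition \eqref{eq:gap} by the exact threshold.

\begin{theo}\label{thm:heston}
Let $\mu>0$ be constant, $\sigma=\sqrt z$, and let $Z$ be the CIR factor with
$2k\bar z>\nu^2$ and $\rho_2=-\rho\in(-1,0]$. Let $U$ be given by
\eqref{eq:twopower} with $q=\gamma_0/\gamma_1>2$. Put $m=\gamma_0-1$ and
\[
\omega=\sqrt\delta\,\frac{2k\bar z-\nu^2}{2\mu\nu},\quad
\beta_*=\min\bigg\{\sqrt{\frac{m(q-2)}{\gamma_1}},\frac{q-1}{2\rho}\bigg\},\quad
\omega_*=\frac{\beta_*}2+\frac{m(q-2)}{2\gamma_1\beta_*}-\frac{\rho m}{\gamma_1},
\]
where $1/0=\infty$. For all $T,x,z>0$:
\begin{enumerate}[label=(\roman*)]
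\item $\Vz=-\infty$ if $\omega<\omega_*$, and $\Vz$ is finite if $\omega>\omega_*$.
\item If $\omega_*<0$, then $\Vf-\Vz=\MCO(\delta)$ as $\delta\to0$.
\item The sign of $\omega_*$ is that of $q-\Gamma(\rho^2m/\gamma_1)$, where
\[
\Gamma(\vartheta)=
\begin{cases}2+\vartheta,&0\le\vartheta\le1,\\
1+2\sqrt\vartheta,&\vartheta\ge1.\end{cases}
\]
\end{enumerate}
\end{theo}

The case $q\le2$ is covered by Theorem~\ref{thm:bounded}(ii). Since
$\Gamma(0)=2$, the constant in that theorem is optimal. When $\omega_*>0$, it is
the \emph{small} values of $\delta$ that give infinite loss, and the critical
value need not be small. For example, $\gamma_0=8$, $\gamma_1=2$ and $\rho=1/2$
give $\omega_*=\sqrt7-7/4>0.89$. The parameters $\mu=0.08$, $k=2$,
$\bar z=0.04$ and $\nu=0.35$ give $\omega<0.67\sqrt\delta$. Here $\Vz=-\infty$
for every $\delta\in(0,1]$.

\subsection{Methodology}

At the current wealth, a position larger than twice the myopic one gives $U(X)$
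a negative drift. The strategy $\pz$ can take such positions. When
$\Lambda(Z_t)$ is large, it acts as though this Sharpe ratio will last until
$T$. It expects a large terminal wealth and uses the low risk aversion
$\gamma_1$, even after severe losses. If $Z$ then returns to ordinary levels,
these losses are evaluated with the high risk aversion $\gamma_0$.

For Theorem~\ref{thm:main}, an entropy inequality bounds the loss from below by
an exponential moment restricted to such round trips of $Z$. Reversibility then
removes the restriction. For Theorem~\ref{thm:heston}, we construct a
super-solution on one side of the threshold and a sub-solution on the other.
The accuracy bounds follow from localization and duality.

\subsection{Multiscale asymptotic expansions}\label{sec:expansion}

Let $M(\tau,x)$ be the constant-coefficient Merton value, where $\tau$ is the
squared Sharpe ratio times the remaining time, and let $R(\tau,x)=-M_x/M_{xx}$.
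Write $\widetilde U(\eta)=\sup_{x>0}\{U(x)-x\eta\}$ and
$H_0(\xi)=(U')^{-1}(e^{-\xi})$. With $\mathcal N$ a standard normal variable, set
\[
\widetilde M(\tau,\xi)=\EE\,\widetilde U\big(e^{-\xi-\tau/2-\sqrt\tau\mathcal N}\big),
\qquad H(\tau,\xi)=\EE\,H_0(\xi-\tau/2+\sqrt\tau\mathcal N).
\]
The classical solution (see \cite{KZ}) reads as follows. At
$x=H(\tau,\xi)=e^\xi\widetilde M_\xi$,
\begin{equation}\label{eq:merton}
M=\widetilde M+\widetilde M_\xi,\quad M_x=e^{-\xi},\quad R=H_\xi,\quad
p:=RM_x=e^{-\xi}H_\xi=\widetilde M_{\xi\xi}+\widetilde M_\xi .
\end{equation}

Let $\MCL_y=b\partial_y+\half a^2\partial_{yy}$,
$\widehat\lambda=\average\lambda$ and $B=\average{\lambda a\theta_y}$, where
\begin{equation}\label{eq:poisson}
\MCL_y\theta=\lambda^2-\Lambda,\qquad
\MCL_y\theta_1=\lambda a\theta_y-B,\qquad
\MCL_y\theta_2=\lambda-\widehat\lambda .
\end{equation}
With $s=T-t$ and $\tau=s\Lambda(z)$, the terms derived in \cite{FSZ} are
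\begin{equation}\label{eq:terms}
\vz=M(\tau,x),\qquad v^{(1,0)}=-\half s\rho_1Bp_\xi,\qquad
v^{(0,1)}=\tfrac14s^2\rho_2g\widehat\lambda\Lambda'p_\xi,
\end{equation}
and $\pz=(\lambda/\sigma)R(\tau,x)$. From now on $X=X^{\pz}$, and
\[
\lambda_t=\lambda(Y_t,Z_t),\quad K_t=\int_0^t\lambda_u^2\ud u,\quad
\tau_t=(T-t)\Lambda(Z_t),\quad r(\tau,x)=\frac{R(\tau,x)}x .
\]
Writing $r_t=r(\tau_t,X_t)$, we have
\begin{equation}\label{eq:wealth}
\ud\log X_t=r_t\lambda_t\ud W_t+(r_t-\half r_t^2)\ud K_t .
\end{equation}

\subsection{Model assumptions and preliminary estimates}\label{sec:assump}

\begin{assump}\label{assump:U}
The utility is $C^9$ on $(0,\infty)$, with $U'>0$, $U''<0$, $U'(0+)=\infty$ and
$U'(\infty)=0$. Its risk tolerance $R_U=-U'/U''$ satisfies $R_U(0+)=0$, and
$R_U^j\,\partial_x^{j+1}R_U$ is bounded for $0\le j\le6$. Finally,
$U(x)\ge-Cx^{-C}$ on $(0,1]$ for some $C>0$.
\end{assump}

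Apart from the last inequality, these conditions follow from those of
\cite{FHS}; see \cite[Proposition~2.6]{FH20}. They hold for
\eqref{eq:twopower}, because $R_U(x)/x$ is then a smooth function of $\log x$
that is bounded with all its derivatives.

\begin{assump}\label{assump:M}
\begin{enumerate}[label=(\alph*)]
\item The functions $c,g$ are smooth on $\mathcal I$, and $g>0$. The process $Z$
does not reach the endpoints of $\mathcal I$, and its speed measure is finite.
\item The functions $a,b$ are continuous, and $a$ has polynomial growth. The
equation for $Y$ has a unique strong solution, which is ergodic and satisfies
$\sup_{t\ge0}\EE|Y_t|^n<\infty$ for every $n$.
\item The functions $\mu$ and $\sigma>0$ are continuous. The functions
$\lambda,\Lambda,\widehat\lambda,B,\theta,\theta_1,\theta_2$ exist and are
smooth. They and each of their derivatives have polynomial growth in $y$,
locally uniformly in $z$.
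\item For some $L\ge1$, we have
$L^{-1}\Lambda(z)\le\lambda^2(y,z)\le L\Lambda(z)$ for all $y,z$.
\end{enumerate}
\end{assump}

No growth condition in $z$ is imposed. A typical example has an OU fast factor
and $\lambda=f_1(y)f_2(z)$, where both functions are smooth and $f_1$ is bounded
above and away from zero, with bounded derivatives. Finiteness of the speed
measure and the lower bound in (d) are used only for
Theorem~\ref{thm:main}(ii)--(iii).

Since $H_0'=R_U(H_0)$, induction shows that for $2\le n\le8$ the ratio
$H_0^{(n)}/H_0'$ is a polynomial in the bounded quantities of
Assumption~\ref{assump:U}. Also $R_U(x)\le Cx$, so $H_0$ grows at most
exponentially. Gaussian averaging preserves linear inequalities between
derivatives of $H_0$. Hence, for all $\tau\ge0$,
\begin{equation}\label{eq:basic}
\inf_{x'}\frac{R_U(x')}{x'}\le r(\tau,x)\le\sup_{x'}\frac{R_U(x')}{x'}<\infty,
\qquad |\partial_\xi^np|\le Cp\quad(n\le7).
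\end{equation}
In particular $R_x=1+p_\xi/p$ is bounded, the wealth equation has a unique
positive solution, and $\pz$ is admissible.

Concavity gives $xM_x\le2[M(\tau,x)-M(\tau,x/2)]$, and
$U(x)\le M(\tau,x)\le\widetilde M(\tau,0)+x$. Also
$U(1)-\eta\le\widetilde U(\eta)\le U((U')^{-1}(\eta))$. Therefore, for bounded $\tau$,
\begin{equation}\label{eq:growth}
|U(x)|+p\le C(x^C+x^{-C}),\qquad
|\widetilde U(e^{-\xi})|+\widetilde M_\xi+p\le Ce^{C|\xi|}.
\end{equation}

Fix a compact interval $J\subset\mathcal I$ with $z$ in its interior, and let
$\zeta$ be the first time that $Z$ hits $\partial J$. The exponential martingale
inequality gives a constant $c_J>0$ such that, for small $\delta T$,
\begin{equation}\label{eq:exit}
\PP(\zeta\le T)\le2e^{-c_J/(\delta T)} .
\end{equation}
Splitting on $\{\zeta\le1\}$ and using Cauchy--Schwarz, we get for small $\delta$
\begin{equation}\label{eq:split}
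\phi(\kappa,\delta)\le e^{\kappa\max_J\Lambda}
+\big(2e^{-c_J/\delta}\phi(2\kappa,\delta)\big)^{1/2}.
\end{equation}

The next lemma locates the wealth level at which a two-power investor changes
risk aversion. For \eqref{eq:twopower}, we write
\[
m=\gamma_0-1,\qquad r_-=1/\gamma_0,\qquad r_+=1/\gamma_1,
\]
so that $r_-\le r\le r_+<1$ by \eqref{eq:basic}.

\begin{lem}\label{lem:turnpike}
Let $U$ be given by \eqref{eq:twopower}. Uniformly in $\tau\ge0$ and $x>0$, we
have $r(\tau,x)\to r_\pm$ as $\log x+\half r_-r_+\tau\to\pm\infty$.
\end{lem}

\begin{proof}
From $U'(x)=x^{-\gamma_0}+x^{-\gamma_1}$ we obtain
$\max_\pm e^{r_\pm\xi}\le H_0(\xi)\le2\max_\pm e^{r_\pm\xi}$. Moreover,
$H_0'/H_0\to r_\pm$ as $\xi\to\pm\infty$. For each $d>0$ there is therefore a
constant $C_d$ such that
\[
|H_0'-r_\pm H_0|\le dH_0+C_de^{r_\mp\xi}\quad\text{on }\RR .
\]
Take Gaussian averages, with $x=H(\tau,\xi)$. This gives
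\[
|r-r_\pm|\le d+C_d\frac{e_\mp}x,\qquad
e_\pm:=\exp\big(r_\pm(\xi-\tau/2)+\half r_\pm^2\tau\big)\le x .
\]
Put $w=xe^{r_-r_+\tau/2}$. The identity
$e_+^{1/r_+}=e_-^{1/r_-}e^{(r_+-r_-)\tau/2}$ yields
\[
e_-/x\le w^{-(r_+-r_-)/r_+},\qquad e_+/x\le w^{(r_+-r_-)/r_-}.
\]
Let $w\to\infty$ or $w\to0$, and then let $d\to0$.
\end{proof}

\section{Proof of the Main Theorems}\label{sec:proof}

\subsection{Accuracy bounds}\label{sec:accuracy}

Choose a smooth map $\iota:\RR\to\mathcal I$ that is the identity on $J$ and
has compactly supported derivative. Define a localized market by replacing $z$
with $\iota(z)$ in $\lambda,c,g$. Its Poisson solutions are obtained by the same
substitution, and its Sharpe ratio is bounded. A check mark denotes a process
in this market. Let
\[
\MCE_t=\exp\Big(-\int_0^t\lambda_u\ud W_u-\half K_t\Big),\qquad
\eta=\vz_x(0,x,z).
\]
The two markets have the same $\eta$ and the same
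$\widehat v=\widehat v(0,x,z)$. Also $(X,\MCE)=(\check X,\check\MCE)$ up to time
$\zeta\wedge T$.

\begin{lem}\label{lem:local}
Both $\EE\,U(\check X_T)$ and $\EE\,\widetilde U(\eta\check\MCE_T)+x\eta$ equal
$\widehat v+\MCO(\eps+\delta)$.
\end{lem}

\begin{proof}
We work in the localized market and treat the two quantities together. In the
primal case the state variable is wealth, and we set $w=M$. In the dual case it
is $\xi_t=-\log(\eta\check\MCE_t)$, and we set $w=\widetilde M$. In both cases
the space-time generator is
\[
Q=\partial_t+\lambda^2\MCD+\frac1\eps\MCL_y
+\frac{\rho_1a\lambda}{\sqrt\eps}D_1\partial_y
+\sqrt\delta\rho_2g\lambda D_1\partial_z
+\sqrt{\frac\delta\eps}\rho_{12}ag\,\partial_{yz}
+\delta\big(c\partial_z+\half g^2\partial_{zz}\big).
\]
In the dual case, $D_1=\partial_\xi$ and
$\MCD=\half(\partial_{\xi\xi}+\partial_\xi)$. In the primal case,
$D_1=R\partial_x$ and $\MCD=\half R^2\partial_{xx}+R\partial_x$, and the change
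of variable \eqref{eq:merton} gives
\[
D_1=\partial_\xi,\qquad
\MCD=\half(\partial_{\xi\xi}+\partial_\xi)-\frac{p_\xi}{2p}\partial_\xi,\qquad
\partial_\tau|_x=\partial_\tau|_\xi-\frac{p_\xi}{2p}\partial_\xi .
\]
Since $\widetilde M_\tau=\half(\widetilde M_{\xi\xi}+\widetilde M_\xi)$, in
both cases we have, with the state variable held fixed,
\[
(\partial_t+\Lambda\MCD)w=(\partial_t+\Lambda\MCD)p_\xi=0,\qquad
\MCD w=\half p,\qquad \partial_zw=\half s\Lambda'p .
\]
Using the formulas \eqref{eq:terms}, define
$G=w+\sqrt\eps\,v^{(1,0)}+\sqrt\delta\,v^{(0,1)}$ and
\[
F=G-\eps\theta\,\MCD G+\half\eps^{3/2}\rho_1\theta_1p_\xi
-\half\eps\sqrt\delta\,s\rho_2g\Lambda'\theta_2p_\xi .
\]
Write $\simeq$ for equality up to an error bounded by
$C(\eps+\delta)(1+|y|)^Cp$. By \eqref{eq:poisson},
\begin{align*}
(\partial_t+\lambda^2\MCD)F&\simeq(\lambda^2-\Lambda)\MCD G
+\half\sqrt\eps\rho_1Bp_\xi-\half\sqrt\delta\,s\rho_2g\Lambda'\widehat\lambda p_\xi,\\
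\eps^{-1}\MCL_yF&=-(\lambda^2-\Lambda)\MCD G
+\half\sqrt\eps\rho_1(\lambda a\theta_y-B)p_\xi
-\half\sqrt\delta\,s\rho_2g\Lambda'(\lambda-\widehat\lambda)p_\xi,\\
\eps^{-1/2}\rho_1a\lambda D_1\partial_yF&\simeq
-\half\sqrt\eps\rho_1\lambda a\theta_yp_\xi,\\
\sqrt\delta\rho_2g\lambda D_1\partial_zF&\simeq
\half\sqrt\delta\,s\rho_2g\Lambda'\lambda p_\xi,
\end{align*}
and the last two terms of $QF$ are $\simeq0$. Indeed, each omitted term is the
product of a coefficient bounded by $C(\eps+\delta)(1+|y|)^C$, the function $p$,
and a polynomial in the ratios $\partial_\xi^np/p$. The correctors involve
$n\le3$, and $Q$ adds at most four derivatives, so \eqref{eq:basic} applies.

Adding the four lines gives $QF\simeq0$. Also $F\simeq G$ everywhere, and $G=w$
at $t=T$. Since $\check\lambda$ and $r$ are bounded, all positive and negative
moments of $\check X_t$ and $\check\MCE_t$ are bounded uniformly in
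$t,\eps,\delta$. By \eqref{eq:growth} and the moment bounds on $Y$, the
stochastic integrals in It\^o's formula for $F$ are martingales, and the errors
have expectation $\MCO(\eps+\delta)$. The expected terminal value of $w$ is thus
the initial value of $G$, up to $\MCO(\eps+\delta)$. Finally,
$\widetilde M+x\eta=M$ at the initial state.
\end{proof}

The variables $U(\check X_T)$, $U(\check X_{\zeta\wedge T})$ and
$\widetilde U(\eta\check\MCE_T)$ are bounded in $L^2$. By \eqref{eq:exit}, their
expectations over $\{\zeta\le T\}$ are exponentially small. Hence
\begin{equation}\label{eq:lower}
\EE[U(X_T);\zeta>T]=\widehat v+\MCO(\eps+\delta),\qquad
\EE\,U(X_{\zeta\wedge T})=\widehat v+\MCO(\eps+\delta).
\end{equation}
For any admissible $\pi$, the product $X^\pi\MCE$ is a positive local
martingale. Thus $\EE\,U(X_T^\pi)\le\EE\,\widetilde U(\eta\MCE_T)+x\eta$
whenever $\widetilde U^+(\eta\MCE_T)$ is integrable, and in all cases
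\begin{equation}\label{eq:upper}
\Vf\le\widehat v+C(\eps+\delta)+\EE[\widetilde U^+(\eta\MCE_T);\zeta\le T].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $n\in\RR$. Up to a constant, each of $X_T^n$ and $\MCE_T^n$ has the form
$\exp(\int_0^T\alpha_t\lambda_t\ud W_t+\int_0^T\alpha'_t\ud K_t)$ with
$\alpha,\alpha'$ bounded. Apply Cauchy--Schwarz with the stochastic exponential
of $2\int\alpha\lambda\ud W$. This bounds the expectation by
\[
(\EE e^{CK_T})^{1/2}\le\phi(CLT,\delta T)^{1/2},
\]
where we used Assumption~\ref{assump:M}(d) and time scaling. By \eqref{N} and
\eqref{eq:growth}, $U(X_T)$ and $\widetilde U(\eta\MCE_T)$ are bounded in $L^2$
for small $\delta$. Now \eqref{eq:exit}, \eqref{eq:lower} and \eqref{eq:upper} give
$\widehat v-C(\eps+\delta)\le\Vz\le\Vf\le\widehat v+C(\eps+\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Since $\widetilde U\le\sup U$, the last term in \eqref{eq:upper} is
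exponentially small. Together with the second formula in \eqref{eq:lower}, this
proves (i). The drift of $U(X_t)$ is
\[
\lambda_t^2X_tU'(X_t)\,r_t\big(1-\half r_t\gamma(X_t)\big).
\]
In case (ii) it is nonnegative, because $r_t\le1/\inf\gamma$ by
\eqref{eq:basic}. Then $\sup U-U(X)$ is a nonnegative local supermartingale,
hence a supermartingale, and $\Vz\ge\EE\,U(X_{\zeta\wedge T})$.
\end{proof}

\subsection{Lower bound on the loss}

In this subsection $U$ is given by \eqref{eq:twopower} and satisfies
\eqref{eq:gap}. Since $\Vz\le-\EE[X_T^{-m}]/m$, it suffices to bound this
negative moment from below.

\subsubsection{Reduction to round trips of the slow factor}

\begin{prop}\label{prop:entropy}
There are $c_0,h_0\in(0,1/2)$, depending only on $\gamma_0,\gamma_1,\varrho,L$,
with the following property. Put $h=h_0T$ and
\[
\MCZ=\EE\big[e^{c_0K_h};\ Z_t\in J\text{ for all }t\in[h,T]\big].
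\]
If $\MCZ\in(1,\infty]$, then $\EE[X_T^{-m}]\ge\MCZ/C$, with $C$ independent of
$\eps$ and $\delta$.
\end{prop}

\begin{proof}
\emph{Step 1: a change of measure for the stock noise.}
Write $W=\varrho W^\parallel+\sqrt{1-\varrho^2}\,W^\perp$. Here $W^\parallel$ is
a Brownian motion that is a linear combination of $W^Y$ and $W^Z$, and $W^\perp$
is independent of both. Let $\widetilde\PP$ have as its density the stochastic
exponential of $-m\sqrt{1-\varrho^2}\int r\lambda\ud W^\perp$ at time $T$.
Conditionally on $(W^Y,W^Z)$ the integrand is bounded, so the density has
conditional mean one. Thus $\widetilde\PP$ is a probability under which the
factors keep their law, and
$\widetilde W=W+m(1-\varrho^2)\int r\lambda\ud t$ is a Brownian motion.

Define the $\widetilde\PP$-local martingales
$N=-m\varrho\int r\lambda\ud W^\parallel$ and
$N'=\int r\lambda\ud\widetilde W$. Their brackets satisfy
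$\langle N\rangle\le m^2K$ and $\langle N'\rangle\le K$. By \eqref{eq:wealth},
\begin{equation}\label{eq:tilt}
\EE[X_T^{-m}]=x^{-m}\,\widetilde\EE\exp\Big(N_T+\int_0^TA(r_t)\ud K_t\Big),
\qquad \log X_t\ge\log x+N'_t-mK_t,
\end{equation}
where
\[
A(r)=\half mr\big[(1+m(1-\varrho^2))r-2\big]\ge-m .
\]
Condition \eqref{eq:gap} says that $A_*:=A(r_+)/2$ is positive. By
Lemma~\ref{lem:turnpike}, $A(r_t)\ge A_*$ unless
$\tau_t\le C_1(1+\log^-X_t)$. For $t\le T/2$ we also have
$\lambda_t^2\le2L\tau_t/T$. Therefore
\begin{equation}\label{eq:pointwise}
A(r_t)\lambda_t^2\ge A_*\lambda_t^2-\frac{C_2}T(1+\log^-X_t),\qquad t\le T/2,
\end{equation}
where $C_2=2LC_1(A_*+m)$ depends only on $\gamma_0,\gamma_1,\varrho,L$.

\emph{Step 2: a change of measure for the factors.}
Let $E_n$ be the event that $K_h\le n$ and $Z$ stays in $J$ on $[h,T]$. For
large $n$ we have $\MCZ_n:=\EE[e^{c_0K_h};E_n]>1$. Set
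\[
\frac{\ud\QQ}{\ud\widetilde\PP}=\frac{e^{c_0K_h}1_{E_n}}{\MCZ_n},\qquad
\overline K=\EE^\QQ K_h .
\]
The relative entropy of $\QQ$ with respect to $\widetilde\PP$ is
$\mathcal H=c_0\overline K-\log\MCZ_n\le c_0\overline K$. For every
$\QQ$-integrable $\Xi$, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\EE^\QQ\Xi\le\mathcal H+\log\widetilde\EE e^\Xi .
\end{equation}
Below, $C$ is independent of $n,\eps,\delta$. On $E_n$ we have $K_T-K_h\le C$.
Thus the brackets of $N$ and $N'$ are bounded on $E_n$, as is the density of
$\QQ$, so $N_t$ and $N'_t$ are $\QQ$-integrable.

Apply \eqref{eq:gibbs} to $-\sqrt{c_0}N_T-\half c_0\langle N\rangle_T$ and to
$|N'_t|-\half\langle N'\rangle_t$. Their exponentials have
$\widetilde\PP$-means at most $1$ and $2$, respectively. We obtain
\[
\EE^\QQ N_T\ge-\sqrt{c_0}(1+m^2)\overline K-C,\qquad
\EE^\QQ|N'_t|\le\overline K+1\quad(t\le h).
\]
By \eqref{eq:tilt}, $\EE^\QQ\log^-X_t\le(m+1)\overline K+C$ for $t\le h$.
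Integrate \eqref{eq:pointwise} over $[0,h]$ and use $A\ge-m$ on $[h,T]$ to get
\[
\EE^\QQ\int_0^TA(r_t)\ud K_t\ge\big[A_*-C_2h_0(m+1)\big]\overline K-C .
\]
A last application of \eqref{eq:gibbs}, to the exponent in \eqref{eq:tilt}, gives
\[
\log\EE[X_T^{-m}]\ge
\big[A_*-C_2h_0(m+1)-\sqrt{c_0}(1+m^2)-c_0\big]\overline K+\log\MCZ_n-C .
\]
Choose $c_0$ and $h_0$ so that the bracket is nonnegative, and let $n\to\infty$.
\end{proof}

\subsubsection{The cost of returning}

Let $\overline Z$ denote the slow factor with $\delta=1$. Then $(Z_t)$ has the
law of $(\overline Z_{\delta t})$, and
\begin{equation}\label{eq:scaling}
\phi(\kappa,u)=\EE\exp\Big(\frac\kappa u\int_0^u\Lambda(\overline Z_s)\ud s\Big).
\end{equation}

\begin{lem}\label{lem:return}
For each $\ell\ge5$ there are $c_1,u_1>0$ such that, for all $u\le u_1$ and $\kappa>0$,
\[
\EE\Big[\exp\Big(\frac\kappa u\int_0^{5u}\Lambda(\overline Z_s)\ud s\Big);\
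\overline Z_s\in J\text{ for all }s\in[5u,\ell u]\Big]
\ge c_1\sqrt u\,\phi(\kappa,u)^2 .
\]
\end{lem}

\begin{proof}
By monotone convergence, we may replace $\kappa\Lambda/u$ on both sides by a
bounded function $f\ge0$, provided the constants do not depend on $f$. Set
\[
\mathcal T_s\psi(w)=\EE_w\big[e^{\int_0^sf(\overline Z_v)\ud v}\psi(\overline Z_s)\big],
\qquad \phi=\mathcal T_u1(z).
\]
A non-explosive regular scalar diffusion is symmetric with respect to its speed
measure \cite[Section~4.11]{IM}. Normalize this measure to a probability
$\mathsf m$. Time reversal of the stationary process shows that $\mathcal T_s$
is self-adjoint on $L^2(\mathsf m)$.

Let $D=[z-\sqrt u,z+\sqrt u]$, so that $\mathsf m(D)\ge\sqrt u/C$ for small $u$.
Uniformly over starting points $w\in D$, the process
$(\overline Z_{us}-w)/\sqrt u$ converges in law to $g(z)$ times a Brownian
motion. Thus for small $u$, from any point of $D$, the process visits every
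point of $D$ by time $u$ with probability at least a constant $c_2>0$. It also
stays in $J$ for a time $\ell u$ with probability at least $1/2$.

Since $f\ge0$, the strong Markov property at the hitting time of $z$ gives
$\mathcal T_{2u}1\ge c_2\phi$ on $D$. With inner products in $L^2(\mathsf m)$,
\[
(1_D,\mathcal T_{4u}1_D)=\|\mathcal T_{2u}1_D\|^2
\ge(1,\mathcal T_{2u}1_D)^2=(\mathcal T_{2u}1,1_D)^2
\ge\big(c_2\mathsf m(D)\phi\big)^2 .
\]
Hence some $w\in D$ satisfies $\mathcal T_{4u}1_D(w)\ge c_2^2\mathsf m(D)\phi^2$.
Consider the paths from $z$ that hit $w$ by time $u$, lie in $D$ a time $4u$
after that, and then stay in $J$ for a time $\ell u$. They belong to the event
in the statement and contribute at least $\half c_2^3\mathsf m(D)\phi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)--(iii)]
Put $u=\delta h_0T/5$ and $\kappa_0=c_0h_0/(5L)$. Using $\lambda^2\ge\Lambda/L$
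and Lemma~\ref{lem:return} with $\ell=5/h_0$, we get
\[
\MCZ\ge c_1\sqrt u\,\phi(\kappa_0T,u)^2
\]
for all small $\delta$ and all $\eps$. Under \eqref{F} the right side is
infinite for small $\delta$, and Proposition~\ref{prop:entropy} gives (iii).

If \eqref{N} fails, there are $\kappa>0$ and $u_n\downarrow0$ with
$\phi(\kappa,u_n)\to\infty$. By \eqref{eq:split},
$\phi(2\kappa,u_n)\ge e^{c_J/u_n}$ for large $n$. Let $T\ge2\kappa/\kappa_0$
and $\delta_n=5u_n/(h_0T)$. Then $\MCZ\ge c_1\sqrt{u_n}\,e^{2c_J/u_n}$, and
Proposition~\ref{prop:entropy} gives (ii) after we discard finitely many $n$.
\end{proof}

\subsection{The criterion for OU and CIR factors}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
By \eqref{eq:scaling} and Jensen's inequality,
$\phi(\kappa,u)\le\sup_{s\le u}\EE e^{\kappa\Lambda(\overline Z_s)}$. In the OU
case, $\overline Z_s$ is Gaussian with variance $\MCO(s)$. In the CIR case, it
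is $\nu^2(1-e^{-ks})/(4k)$ times a noncentral chi-square variable with
$4k\bar z/\nu^2>2$ degrees of freedom. The moment generating functions of these
laws give \eqref{N} when $\Lambda\le C(1+z^2)$ and when $0\le\alpha\le1$,
respectively.

Next let $-1/2<\alpha<0$. Comparison with the central chi-square law gives
$\sup_w\EE_w\Lambda(\overline Z_s)\le Cs^\alpha$ for $s\le1$. Khasminskii's
lemma \cite{Kh} states that, for $f\ge0$,
\[
\sup_w\EE_w\int_0^{s_0}f(\overline Z_s)\ud s\le\half
\quad\Longrightarrow\quad
\sup_w\EE_w\exp\Big(\int_0^{s_0}f(\overline Z_s)\ud s\Big)\le2 .
\]
For $f=2\kappa\Lambda/u$, we may take $s_0$ to be a constant multiple of
$u^{1/(1+\alpha)}$. The Markov property then gives
$\log\phi(2\kappa,u)\le C(1+u^{\alpha/(1+\alpha)})=o(1/u)$, and
\eqref{eq:split} implies \eqref{N}.

For the lower bounds, let $\Theta=\overline Z/\nu$ in the OU case and
$\Theta=2\sqrt{\overline Z}/\nu$ in the CIR case. This process has unit
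diffusion coefficient. Its drift $\mathsf b(w)$ is $\MCO(1+|w|)$ in the first
case and $\MCO(w+1/w)$ in the second. Let $\psi$ be a Lipschitz path starting at
$\Theta_0$, and suppose that $|\mathsf b(w)-\psi'(s)|\le D$ whenever
$|w-\psi(s)|\le d$. Brownian motion stays in $[-d,d]$ up to time $u$ with
probability at least $e^{-\pi^2u/(8d^2)}$. Girsanov's theorem and
Cauchy--Schwarz therefore give
\[
\PP\Big(\sup_{s\le u}|\Theta_s-\psi(s)|\le d\Big)
\ge\exp\Big(-\frac{\pi^2u}{4d^2}-uD^2\Big).
\]
For $u\le1$, let $\psi$ move linearly to a level $\ell$ during $[0,u/2]$ and
then stay there.

For large $|\ell|$ and fixed small $d$, the probability is at least
$e^{-C\ell^2/u}$. If $\Lambda$ is superquadratic in $\Theta$, letting $|\ell|$
tend to infinity in the appropriate direction gives $\phi(\kappa,u)=\infty$.
This covers the remaining OU assertion and the case $\alpha>1$.

For $\alpha<0$, take $\ell>0$ small and $d=\ell/2$. Then
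\[
\log\phi(\kappa,u)\ge\frac{\kappa\ell^{2\alpha}}C-\frac Cu-\frac{Cu}{\ell^2}.
\]
If $\alpha\le-1/2$, choosing $\ell=u$ and $\kappa>2C^2$ shows that \eqref{N}
fails. If $\alpha\le-1$ and $u<\kappa/C^2$, letting $\ell\to0$ gives
$\phi(\kappa,u)=\infty$.
\end{proof}

\subsection{The exact threshold in the Heston model}

We now prove Theorem~\ref{thm:heston}. Here $\lambda_t^2=\mu^2/Z_t$. Put
$\Sigma=\sqrt\delta\,\nu/\mu$ and $\widehat W=-W^Z$, which has correlation
$\rho\ge0$ with $W$. It\^o's formula gives
\begin{equation}\label{eq:logZ}
-\Sigma^{-1}\ud\log Z_t=\lambda_t\ud\widehat W_t-\omega\ud K_t
+\frac{\delta k}\Sigma\ud t .
\end{equation}
Hence the drift of $X_t^{-m}Z_t^{-\beta/\Sigma}$, divided by this process, is
$P(r_t,\beta)\lambda_t^2+\beta\delta k/\Sigma$, where
\begin{equation}\label{eq:P}
P(r,\beta)=\half\beta^2-(m\rho r+\omega)\beta+\half m(m+1)r^2-mr .
\end{equation}

\subsubsection{Identification of the threshold}

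We have $P(r_-,0)=-mr_-/2<0$ and $P(r_+,0)=mr_+(q-2)/2>0$. For $\beta>0$, write
\[
P(r_\pm,\beta)=\beta\big(f_\pm(\beta)-\omega\big),\qquad
f_\pm(\beta)=\frac\beta2-m\rho r_\pm+\frac{P(r_\pm,0)}\beta .
\]
Since $P(r_+,0)-P(r_-,0)=\half m\gamma_0(r_+-r_-)^2$, the inequality
$f_+\ge f_-$ holds exactly when $\beta\le\beta_c:=(q-1)/(2\rho)$. The function
$f_-$ is increasing. The function $f_+$ is convex, with its minimum at
$\sqrt{mr_+(q-2)}$. It follows that
\begin{equation}\label{eq:minmax}
\min_{\beta>0}\max_\pm f_\pm(\beta)=\min_{0<\beta\le\beta_c}f_+(\beta)
=f_+(\beta_*)=\omega_* .
\end{equation}

Thus $\omega_*$ has the sign of the minimum of
$\beta^2-2\rho mr_+\beta+mr_+(q-2)$ over $[0,\beta_c]$. With
$\vartheta=\rho^2mr_+$, this minimum equals
\[
mr_+(q-2-\vartheta)\ \text{ if }q\ge1+2\vartheta,\qquad
mr_+\Big(\frac{(q-1)^2}{4\vartheta}-1\Big)\ \text{ if }q<1+2\vartheta .
\]
If $\vartheta\le1$, then $1+2\vartheta\le1+2\sqrt\vartheta\le2+\vartheta$, so in
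both cases the sign is that of $q-2-\vartheta$. If $\vartheta>1$, then
$1+2\sqrt\vartheta<2+\vartheta<1+2\vartheta$, so in both cases it is that of
$q-1-2\sqrt\vartheta$. This proves (iii).

\subsubsection{Super-solution for \texorpdfstring{$\omega>\omega_*$}{large omega}}

Fix $0<c_3\le\beta_*(\omega-\omega_*)$. By \eqref{eq:minmax} and convexity in
$r$, we have $P(r,\beta_*)\le-c_3$ on $[r_-,r_+]$. Set
$w_t=Z_t^{-\beta_*/\Sigma}$ and $\Psi_t=X_t^{-m}(1+w_t)$. The drift of $\Psi$ is
at most
\[
X_t^{-m}\Big[\big(P(r_+,0)-c_3w_t\big)\lambda_t^2
+\frac{\beta_*\delta k}\Sigma w_t\Big].
\]
The first term in the bracket can be positive only when $w_t\le P(r_+,0)/c_3$,
and then $\lambda_t^2=\mu^2w_t^{\Sigma/\beta_*}$ is bounded. So the drift is at
most $C\Psi_t$, and $e^{-Ct}\Psi_t$ is a supermartingale. Since
$|U(x)|\le C(1+x^{-m})$, the value $\Vz$ is finite.

If $\omega_*<0$, take $c_3=\beta_*|\omega_*|$. Then $C$ is uniform in
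$\delta\le1$. Also $w_\zeta\le e^{C/\sqrt\delta}$, and
$X_{\zeta\wedge T}^{-m}$ is bounded in $L^2$. Optional stopping and
\eqref{eq:exit} give
\[
\EE[X_T^{-m};\zeta\le T]\le e^{CT}\EE[\Psi_\zeta;\zeta\le T]
\le C\exp\Big(\frac C{\sqrt\delta}-\frac{c_J}{2\delta T}\Big)=\MCO(\delta).
\]
Combine this with \eqref{eq:lower} and Theorem~\ref{thm:bounded}(i). They apply
with any auxiliary OU fast factor and $\eps=\delta$, and (ii) follows.

\subsubsection{Sub-solution for \texorpdfstring{$\omega<\omega_*$}{small omega}}

In this part $\delta$ is fixed, and constants may depend on it. We have
$\max_\pm P(r_\pm,\beta)>0$ for every real $\beta$. For $\beta>0$ this is
\eqref{eq:minmax}, and for $\beta\le0$ it follows from
$P(r_+,\beta)\ge P(r_+,0)$.

Let $\widehat P$ be the polynomial \eqref{eq:P} with $m$ replaced by
$\widehat m\in(0,m)$, and put $\widehat P_\pm=\widehat P(r_\pm,\cdot)$ with
$r_\pm$ unchanged. By continuity and coercivity, we may choose $\widehat m$ so
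close to $m$ that
\[
\max_\pm\widehat P_\pm>0\ \text{ on }\RR,\qquad \widehat P_-(0)<0 .
\]
Define
\[
\mathcal A_r\psi=\half\psi''-(\widehat m\rho r+\omega)\psi'+\widehat P(r,0)\psi,
\]
so that $\mathcal A_re^{\beta\chi}=\widehat P(r,\beta)e^{\beta\chi}$. Let
$\mathcal S$ be the completed graph of the step function from $r_-$ to $r_+$:
\[
\mathcal S=\big((-\infty,0]\times\{r_-\}\big)\cup\big(\{0\}\times[r_-,r_+]\big)
\cup\big([0,\infty)\times\{r_+\}\big).
\]

\begin{lem}\label{lem:sub}
There are a compact interval $I$ and $\psi\in C^2(\RR)$ such that $\psi<0$ on
$\partial I$, $\max_I\psi>0$, and $\mathcal A_r\psi(\chi)>0$ for all
$(\chi,r)\in\mathcal S$ with $\chi\in I$. The point $0$ is not an endpoint of $I$.
\end{lem}

\begin{proof}
Put $b_\pm=\widehat m\rho r_\pm+\omega$. Suppose first that
$\min\widehat P_+=\varpi^2/2$ with $\varpi>0$. Take $I=[1,1+2\pi/\varpi]$ and
\[
\psi(\chi)=e^{b_+\chi}\big(\half-\cos(\varpi(\chi-1))\big).
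\]
Then $\mathcal A_{r_+}\psi=\varpi^2e^{b_+\chi}/4>0$, and the other properties are clear.

Otherwise the sets $\{\widehat P_\pm\le0\}$ are disjoint nonempty compact
intervals, centered at $b_-\le b_+$. Choose $\beta_\pm$ in these intervals and
$\beta$ in the gap between them, so that $\beta_-<\beta<\beta_+$. Set
\[
\psi_0(\chi)=e^{\beta\chi}-d\,e^{\beta_-\chi}-d\,e^{\beta_+\chi}.
\]
For small $d>0$ we have $\psi_0(0)>0$, and for $\pm\chi\ge0$,
\[
\mathcal A_{r_\pm}\psi_0(\chi)\ge
\big(\widehat P_\pm(\beta)-d\,\widehat P_\pm(\beta_\mp)\big)e^{\beta\chi}>0 .
\]
Also $\psi_0<0$ for large $|\chi|$. Choose $I$ around $0$ with $\psi_0<0$ on $\partial I$.

It remains to treat the vertical segment of $\mathcal S$. Fix
$D>2\max_{r_-\le r\le r_+}|\mathcal A_r\psi_0(0)|$, and define $\psi_j$ by
$\psi_j''=D(1-j|\chi|)^+$ and $\psi_j(0)=\psi_j'(0)=0$. Then $\psi_j''\ge0$ and
$\psi_j''(0)=D$, while $\psi_j$ and $\psi_j'$ tend to zero uniformly on $I$. So
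$\psi=\psi_0+\psi_j$ has the required properties for large $j$.
\end{proof}

\emph{Step 1: a local submartingale.}
Let $\ell_t=-\log X_t$. When $\ell_t>0$ and $t<T$, define
\[
\chi_t=\frac1\Sigma\log\frac{r_-r_+\tau_t}{2\ell_t},\qquad\text{so that}\qquad
\log X_t+\half r_-r_+\tau_t=\ell_t\big(e^{\Sigma\chi_t}-1\big).
\]
Consider the region where $\chi_t\in I$ and $\ell_t\ge n_0$. By
Lemma~\ref{lem:turnpike}, the distance from $(\chi_t,r_t)$ to the compact set
$\mathcal S\cap(I\times\RR)$ tends to zero uniformly on this region as
$n_0\to\infty$. Thus $\mathcal A_{r_t}\psi(\chi_t)$ is bounded below there by a
positive constant, uniformly for large $n_0$.

In the same region $\tau_t$ is comparable to $\ell_t$, and
$\ud t/(T-t)=\ud K_t/\tau_t$. Equations \eqref{eq:wealth} and \eqref{eq:logZ}
therefore give
\[
\ud\chi_t=\lambda_t\ud\widehat W_t-\omega\ud K_t
+\MCO(1/\ell_t)\lambda_t\ud W_t+\MCO(1/\ell_t)\ud K_t .
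\]
Hence $\widehat\Psi_t=X_t^{-\widehat m}\psi(\chi_t)$ has drift
\[
\lambda_t^2X_t^{-\widehat m}\big[\mathcal A_{r_t}\psi(\chi_t)+\MCO(1/\ell_t)\big].
\]
Fix $n_0\ge2$ so large that this drift is nonnegative throughout the region.

\emph{Step 2: the probability of a large loss.}
Let $\psi^*=\max_I\psi$. Let $E$ be the event that, at time $T/2$,
\[
\chi\in\operatorname{int}I,\qquad n_0<\ell<n_1,\qquad
\widehat\Psi>\psi^*e^{\widehat mn_0}+1 .
\]
For large $n_1$, these conditions describe a nonempty open set of values of
$(X,Z)$. This pair has locally Lipschitz coefficients and a nondegenerate
diffusion matrix on $(0,\infty)^2$. By the support theorem \cite{SV}, such a
diffusion charges every nonempty open set at each positive time. Thus $\PP(E)>0$.

For $n>n_1$ and on $E$, let $\varsigma$ be the first time after $T/2$ at which
$\chi\in\partial I$ or $\ell\in\{n_0,n\}$. Until then $\tau_t$ is bounded away
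from zero, whereas $\tau_t\to0$ as $t\to T$. Hence $\varsigma<T$. On
$[T/2,\varsigma]$, the process $\widehat\Psi$ is a bounded submartingale. Put
$E_n=E\cap\{\ell_\varsigma=n\}$. Since $\psi<0$ on $\partial I$,
\[
(\psi^*e^{\widehat mn_0}+1)\PP(E)\le\EE[\widehat\Psi_\varsigma;E]
\le\psi^*e^{\widehat mn_0}\PP(E)+\psi^*e^{\widehat mn}\PP(E_n).
\]
It follows that
\begin{equation}\label{eq:tail}
\PP(E_n)\ge e^{-\widehat mn}\,\PP(E)/\psi^* .
\end{equation}

\emph{Step 3: the loss is not recovered.}
For stopping times $T'\in[\varsigma,T]$, the CIR equation gives
$\EE[Z_{T'}\mid\MCF_\varsigma]\le Z_\varsigma+\delta k\bar z(T-\varsigma)$.
Localize \eqref{eq:logZ}, apply Jensen's inequality to $\log Z_{T'}$, and pass to
the limit by monotone convergence. This yields
\[
\Sigma\omega\,\EE[K_T-K_\varsigma\mid\MCF_\varsigma]
\le\delta kT+\log\Big(1+\frac{\delta k\bar z\,\tau_\varsigma}{\mu^2}\Big).
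\]
Here $\omega>0$, and $\tau_\varsigma\le Cn$ on $E_n$. So the conditional
expectation is at most $C\log n$ on $E_n$. In particular, the stochastic
integral in \eqref{eq:wealth} over $[\varsigma,T]$ has conditional mean zero, and
\[
\EE[\log X_T\mid\MCF_\varsigma]\le-n+C\log n\qquad\text{on }E_n .
\]
Jensen's inequality and \eqref{eq:tail} now give
\[
\EE[X_T^{-m}]\ge\frac{\PP(E)}{\psi^*}\,n^{-mC}e^{(m-\widehat m)n}
\longrightarrow\infty\qquad(n\to\infty).
\]
Hence $\Vz=-\infty$, which completes the proof of Theorem~\ref{thm:heston}. \qed

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{assump:U} and~\ref{assump:M}, the bounded Sharpe ratio of
\cite{FHS} can be replaced by \eqref{N}. No weaker condition gives both
estimates for all utilities and horizons. For utilities bounded above, the
expansion of the value survives beyond this point, while the zeroth-order
strategy may fail. The failure comes from rare excursions of the slow factor,
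and liquidating when such an excursion begins restores the
$\MCO(\eps+\delta)$ accuracy.

We have not treated Sharpe ratios that violate the comparability condition in
Assumption~\ref{assump:M}(d). In Theorem~\ref{thm:heston}, we leave open the
exact threshold for positive correlation, finiteness at $\omega=\omega_*$, and
the size of the loss when $\omega_*=0$.

\begin{thebibliography}{99}

\bibitem{AP} L.~Andersen and V.~Piterbarg. Moment explosions in stochastic
volatility models. \emph{Finance Stoch.}, 11:29--50, 2007.

\bibitem{BM} E.~Boguslavskaya and D.~Muravey. An explicit solution for optimal
investment in Heston model. \emph{Theory Probab. Appl.}, 60, 2016.

\bibitem{CH} J.~C. Cox and C.-F. Huang. A continuous-time portfolio turnpike
theorem. \emph{J. Econom. Dynam. Control}, 16:491--507, 1992.

\bibitem{FH17} J.-P. Fouque and R.~Hu. Asymptotic optimal strategy for portfolio
optimization in a slowly varying stochastic environment.
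\emph{SIAM J. Control Optim.}, 55:1990--2023, 2017.

\bibitem{FH20} J.-P. Fouque and R.~Hu. Multiscale asymptotic analysis for
portfolio optimization under stochastic environment.
\emph{Multiscale Model. Simul.}, 18, 2020. arXiv:1902.06883.

\bibitem{FHS} J.-P. Fouque, R.~Hu, and R.~Sircar. Sub- and super-solution
approach to accuracy analysis of portfolio optimization asymptotics in
multiscale stochastic factor markets. \emph{SIAM J. Financial Math.}, 13, 2022.
arXiv:2106.11510.

\bibitem{FSZ} J.-P. Fouque, R.~Sircar, and T.~Zariphopoulou. Portfolio
optimization and stochastic volatility asymptotics. \emph{Math. Finance},
27:704--745, 2017.

\bibitem{HKW} M.~Haugh, L.~Kogan, and J.~Wang. Evaluating portfolio policies:
a duality approach. \emph{Oper. Res.}, 54:405--418, 2006.

\bibitem{IM} K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and Their
Sample Paths}. Springer, 1965.

\bibitem{KZ} S.~K\"allblad and T.~Zariphopoulou. Qualitative analysis of optimal
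investment strategies in log-normal markets. Preprint, 2014.

\bibitem{Kh} R.~Z. Khasminskii. On positive solutions of the equation
$\mathfrak Au+Vu=0$. \emph{Theory Probab. Appl.}, 4:309--318, 1959.

\bibitem{KO} T.~S. Kim and E.~Omberg. Dynamic nonmyopic portfolio behavior.
\emph{Rev. Financ. Stud.}, 9:141--161, 1996.

\bibitem{KK} R.~Korn and H.~Kraft. On the stability of continuous-time portfolio
problems with stochastic opportunity set. \emph{Math. Finance}, 14:403--414, 2004.

\bibitem{LZ} K.~Larsen and G.~\v{Z}itkovi\'c. Stability of utility-maximization
in incomplete markets. \emph{Stochastic Process. Appl.}, 117:1642--1662, 2007.

\bibitem{Me69} R.~C. Merton. Lifetime portfolio selection under uncertainty: the
continuous-time case. \emph{Rev. Econom. Statist.}, 51:247--257, 1969.

\bibitem{Me71} R.~C. Merton. Optimum consumption and portfolio rules in a
continuous-time model. \emph{J. Econom. Theory}, 3:373--413, 1971.

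\bibitem{Pi} V.~Piterbarg. The optimal investment problem in stochastic and
local volatility models. \emph{Journal of Investment Strategies}, 2018.

\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan. On the support of diffusion
processes with applications to the strong maximum principle. In
\emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~III,
pages 333--359, 1972.

\end{thebibliography}

\end{document}
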